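# When Does the Global MFCQ Hypothesis of the Modified SQP Method Imply Feasibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified SQP method of Zhang and Zhang (2001) is analysed under the hypothesis that the Mangasarian–Fromovitz constraint qualification (MFCQ), imposed on all active and violated constraints, holds at every point of $R^n$. We ask whether this hypothesis by itself forces a feasible point to exist. For $m$ polynomial inequalities of degree at most $D$ in $n$ variables, we determine all triples $(n,m,D)$ for which it does, and all triples for which it makes the feasible set contractible. For quadratic constraints, feasibility is guaranteed exactly when $\min\{n,m\}\leqslant 2$, and deciding feasibility remains NP-hard under the hypothesis. However, if every convex combination of the quadratic constraints satisfies the hypothesis, then the feasible set is nonempty and has the homology of a point. This holds for all $n$ and $m$, without convexity or compactness. As a consequence, a quadratic map whose Jacobian has full row rank everywhere is onto and has connected fibres.

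**Key words:** SQP method, Constraint qualification, Quadratic inequalities, Aggregation, Theorem of the alternative

## 1. Introduction

Let $f:R^n\to R$ and $g:R^n\to R^m$ be continuously differentiable, and consider

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\leqslant 0. \tag{1}$$

The quadratic subproblem of the SQP method for (1) may be inconsistent. Burke and Han (1989) and Zhou (1997) repair it by relaxing the linearized constraints according to the value of the linear program

$$\Psi(x,\sigma)=\min_{\|d\|_\infty\leqslant\sigma}\ \max_j\,\{g_j(x)+\nabla g_j(x)^Td\}.$$

Zhang and Zhang (2001) combine this subproblem with a nonmonotone line search. Their global convergence theorem states that cluster points are K–T points. Its two main hypotheses are that the iterates are bounded and that MFCQ holds at every point of $R^n$, feasible or not. The second hypothesis ensures that the linear program predicts a reduction of the violation at every infeasible point.

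Together the two hypotheses imply that (1) is feasible, but only the second is a property of the problem. This suggests a question which, to our knowledge, has not been studied: *if MFCQ holds everywhere, must a feasible point exist?* The constraint $e^x\leqslant 0$ shows that some structure is needed, so we consider polynomial constraints.

The answer is yes whenever $\max_j g_j$ is unbounded below or attains its infimum. This covers bounded level sets. It also covers convex quadratics (Luo and Zhang, 1999) and convex polynomials (Belousov and Klatte, 2002). For nonconvex quadratics the infimum need not be attained.

Theorems of the alternative are available for two quadratics (Yuan, 1990; Jeyakumar et al., 2009; Wang et al., 2026), and for more quadratics under hidden convexity assumptions (Ruiz Galán, 2017; Blekherman et al., 2024). They produce a nonnegative combination of the constraints, but no point at which MFCQ fails. Agrachev (1990) and Agrachev and Lerario (2012) compute the homology of homogeneous quadratic systems from the inertia of all combinations. We use their construction in Section 5.

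In this paper the question is settled for every number of variables, number of constraints and degree (Theorems 4.1 and 4.2). For quadratic constraints satisfying MFCQ everywhere, the answer is as follows.

| Size of the system | Feasible set |
|---|---|
| $m=1$ or $n\leqslant 2$ | contractible |
| $m=2$, $n\geqslant 3$ | nonempty, possibly disconnected |
| $m\geqslant 3$, $n\geqslant 3$ | possibly empty |

We also prove two results valid for any $m$. First, every system of strict inequalities is the projection of a system that satisfies MFCQ everywhere. The construction adds only three variables, two constraints and quadratic terms (Theorem 3.1). Second, if a quadratic system has no strict solution, then some convex combination of its constraints has a stationary point with nonnegative value and at most $m-1$ negative Hessian eigenvalues (Theorem 5.1). This identifies a strengthening of MFCQ that does guarantee feasibility and connectedness for quadratic constraints.

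Section 2 collects definitions and lemmas, and Section 3 gives the lifting. The classification is proved in Section 4. Section 5 treats convex combinations and equality constraints, and Section 6 contains discussion and examples.

The following symbols are used throughout.

1. $\Psi(x)=\max_j g_j(x)$ and $I(x)=\{j:g_j(x)=\Psi(x)\}$.
2. $F=\{x:g(x)\leqslant 0\}$ and $S=\{x:g(x)<0\}$.
3. $\Delta=\{\lambda\in R^m:\lambda\geqslant 0,\ \sum_j\lambda_j=1\}$. For $\lambda\in\Delta$, the function $g_\lambda=\sum_j\lambda_jg_j$ is called an *aggregation*.
4. "Quadratic" means of degree at most two. For quadratic $g$, $A_j$ and $A_\lambda$ denote the Hessians of $g_j$ and $g_\lambda$.
5. $\tilde H_k$ is reduced integer homology, with $\tilde H_{-1}(\emptyset)=\mathbb Z$. A set is *acyclic* if $\tilde H_k=0$ for all $k\geqslant -1$; it is then nonempty and connected. $H_c^*$ is sheaf cohomology with compact supports and integer coefficients.

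## 2. Definitions and Lemmas

DEFINITION 2.1 (Burke and Han, 1989). MFCQ holds at $x$ if some $z\in R^n$ satisfies $\nabla g_j(x)^Tz<0$ for every $j$ with $g_j(x)\geqslant 0$. We call the system $g\leqslant 0$ *regular* if MFCQ holds at every $x\in R^n$.

Call $(x,\lambda)\in R^n\times\Delta$ a *singular pair* if

$$\nabla g_\lambda(x)=0,\qquad g_j(x)\geqslant 0\ \text{ whenever }\lambda_j>0. \tag{2}$$

By Gordan's theorem, a system is regular if and only if it has no singular pair.

LEMMA 2.1. *For a regular system,*

*(a) $\Psi$ has no minimizer at which $\Psi\geqslant 0$;*

*(b) the inclusion $S\subset F$ is a homotopy equivalence.*

*Proof.* The vector $z$ in Definition 2.1 is a descent direction for $\Psi$ wherever $\Psi\geqslant 0$, which gives (a).

A vector that is valid at $x$ is also valid near $x$. Hence a partition of unity gives a bounded smooth vector field $X$ with $\nabla g_j^TX<0$ wherever $g_j\geqslant 0$. For positive times its flow maps $F$ into $S$. The time-one map is therefore a homotopy inverse of the inclusion. □

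DEFINITION 2.2. A quadratic function is *critical* if it has a stationary point at which its value is nonnegative. Its *index* is the number of negative eigenvalues of its Hessian.

LEMMA 2.2. *Let $q$ be quadratic. If $q$ is not critical, then $\{q<0\}$ is contractible. If $q$ is critical with index $\nu$, then $\{q<0\}$ is homotopy equivalent to the sphere of dimension $\nu-1$, which is empty when $\nu=0$.*

*Proof.* Suppose $q$ has no stationary point. Then some $z$ in the kernel of its Hessian satisfies $q(x+sz)=q(x)+s$ for all $x$ and $s$. Thus $\{q<0\}$ is homeomorphic to $R^{n-1}\times(-\infty,0)$.

Otherwise $q=q_0+\|\xi\|^2-\|\eta\|^2$ in suitable affine coordinates $(\xi,\eta,\zeta)$, where $\eta\in R^\nu$ and $q_0$ is the stationary value. Shrinking $\xi$ and $\zeta$ to zero deforms $\{q<0\}$ onto $\{\eta:\|\eta\|^2>q_0\}$. This set is $R^\nu$ if $q_0<0$, and it is homotopy equivalent to the stated sphere if $q_0\geqslant 0$. □

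LEMMA 2.3 (Yuan, 1990; Jeyakumar et al., 2009). *If $g_1,g_2$ are quadratic and $\max\{g_1,g_2\}\geqslant 0$ on $R^n$, then some aggregation is nonnegative on $R^n$.*

LEMMA 2.4 (see Bredon, 1997). *Let $\pi:Z\to B$ be a continuous map of locally compact metric spaces.*

*(a) (Alexander duality) If $Y\subset R^n$ is closed, then $\tilde H_k(R^n\setminus Y)\cong H_c^{n-1-k}(Y)$ for $k\geqslant -1$.*

*(b) (Vietoris–Begle) If $\pi$ is proper and each fibre is homeomorphic to a nonempty compact convex set, then $H_c^*(Z)\cong H_c^*(B)$.*

*(c) (Leray) There is a spectral sequence with $E_2^{ij}=H_c^i(B;\mathcal H^j)$ converging to $H_c^{i+j}(Z)$, where the sheaf $\mathcal H^j$ has stalk $H_c^j(\pi^{-1}(\lambda))$ at $\lambda\in B$. If $B=\Delta$, then $E_2^{ij}=0$ unless $0\leqslant i\leqslant m-1$.*

## 3. Lifting Model

Define three quadratic functions of $(u,v,w)\in R^3$ by

$$a=w-uv-1,\qquad b=uw-1,\qquad p=u^2-a-b. \tag{3}$$

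LEMMA 3.1. *(a) At every point of $R^3$ there is a vector $z$ such that $\nabla p^Tz<0$, $\nabla a^Tz<0$ if $a\geqslant 0$, and $\nabla b^Tz<0$ if $b\geqslant 0$.*

*(b) The set of values of $p$ on $\{a\leqslant 0,\ b\leqslant 0\}$ is $(0,\infty)$.*

*Proof.* (a) The Jacobian determinant of $(u^2,a,b)$ is $-2u^3$. So $\nabla p,\nabla a,\nabla b$ are linearly independent when $u\neq 0$.

When $u=0$ we have $b=-1$, $\nabla a=(-v,0,1)$ and $\nabla p=(v-w,0,-1)$. These two gradients are independent if $w\neq 0$. If $w=0$, then $a=-1$, and $z=-\nabla p$ is suitable.

(b) On the given set $p\geqslant u^2$. The value $p=0$ would require $u=0$ and $b=0$, which is impossible. For any $u\neq 0$, the choice $w=1/u$, $v=(w-1)/u$ gives $a=b=0$ and $p=u^2$. □

THEOREM 3.1. *Let $h:R^n\to R^m$ be any continuously differentiable map. The system*

$$a\leqslant 0,\qquad b\leqslant 0,\qquad h_j(x)+p\leqslant 0\quad(j=1,\dots,m) \tag{4}$$

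*in the variables $(x,u,v,w)$ is regular. The projection of its feasible set to the $x$-space is $\{x:h(x)<0\}$.*

*Proof.* The direction $(0,z)$, with $z$ from Lemma 3.1(a), verifies MFCQ at every point. The second assertion follows from Lemma 3.1(b). □

COROLLARY 3.1. *Deciding feasibility of a system of quadratic inequalities with integer coefficients is NP-hard, even if the system is guaranteed to be regular.*

*Proof.* Given a 3-SAT formula, impose $1-x_i^2<0$ for each variable. For each clause impose $-3-s(x)<0$, where $s(x)$ is the sum of its three literals, written as $\pm x_i$.

A satisfying assignment gives a solution with $x_i=\pm 2$. Conversely, the signs of any solution satisfy the formula, since a false clause would have $s(x)<-3$. Now apply Theorem 3.1. □

## 4. Global Feasibility and Connectedness

We first prove three positive results, and then show that they cannot be extended. The first proof uses the standard device of a flow that enters large balls.

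LEMMA 4.1. *Let $g$ be a regular polynomial system. Suppose that $n=1$, or that $n=2$ and $g$ is quadratic. Then $F$ is contractible.*

*Proof.* Fix $T>0$ and put $C=\{0\leqslant\Psi\leqslant T\}$. We claim that there is $\rho>0$ such that, for every $x\in C$ with $\|x\|\geqslant\rho$, some $z$ satisfies

$$x^Tz<0,\qquad \nabla g_j(x)^Tz<0\quad(j\in I(x)).$$

Suppose not. By Gordan's theorem there are $x_k\in C$ with $\|x_k\|\to\infty$ at which $x_k$ and the gradients indexed by $I(x_k)$ are positively dependent. By regularity the coefficient of $x_k$ is positive. Passing to a subsequence, we have $I(x_k)=J$ for a fixed set $J$, and

$$\sum_{j\in J}\lambda_j^k\nabla g_j(x_k)=-x_k,\qquad\lambda_j^k\geqslant 0. \tag{5}$$

For $j\in J$ the values $g_j(x_k)$ lie in $[0,T]$. If $n=1$, these polynomials are therefore constant, contradicting (5).

Let $n=2$. After taking a subsequence and rotating, write $x_k=(u_k,v_k)$ with $v_k\to+\infty$ and $u_k/v_k\to 0$. For $j\in J$, boundedness of $g_j(x_k)$ excludes a $v^2$ term. Thus

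$$g_j=(\beta_ju+\gamma_j)v+r_j(u),\qquad \beta_ju_k+\gamma_j=o(1+|u_k|), \tag{6}$$

where $r_j$ is quadratic and the estimate follows on dividing $g_j(x_k)$ by $v_k$. After a further subsequence, one of two cases occurs.

*Case 1: $u_k\to\bar u\in R$.* By (6), $g_j=\beta_j(u-\bar u)v+r_j(u)$. Multiplying the second component of (5) by $v_k$ gives

$$\sum_{j\in J}\lambda_j^k\,\beta_j(u_k-\bar u)v_k=-v_k^2<0.$$

So some $j\in J$ has $\beta_j(u_k-\bar u)v_k<0$ for infinitely many $k$. For this $j$ we have $\beta_j\neq 0$, and $r_j(u_k)>g_j(x_k)\geqslant 0$ for those $k$. Hence $r_j(\bar u)\geqslant 0$. The point $(\bar u,-r_j'(\bar u)/\beta_j)$ is then stationary for $g_j$, with nonnegative value. This contradicts regularity.

*Case 2: $|u_k|\to\infty$.* By (6), $\beta_j=0$ for all $j\in J$. By (5), $\gamma_i\neq 0$ for some $i\in J$. For $j\in J$, the function $g_j-(\gamma_j/\gamma_i)g_i$ is a polynomial in $u$ that is bounded along $u_k$, so it is constant.

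Thus (5) makes $x_k$ a multiple of $\nabla g_i(x_k)=(r_i'(u_k),\gamma_i)$. Consequently $r_i'(u_k)=\gamma_iu_k/v_k\to 0$. Since $r_i'$ is affine, it vanishes identically, and so $u_k=0$. This contradiction proves the claim.

By the claim, regularity and a partition of unity, there is a smooth field $X$ near $C$ such that $\nabla g_j(x)^TX(x)<0$ for $j\in I(x)$, and $x^TX(x)<0$ for $\|x\|\geqslant\rho$. While a trajectory remains in $C$, it stays in a compact set. On that set $\Psi$ decreases at a rate bounded away from zero.

Each trajectory therefore reaches $\{\Psi=0\}$ in finite time. This time depends continuously on the starting point, because $\Psi$ decreases strictly through the level zero. Hence $F$ is a deformation retract of $\{\Psi\leqslant T\}$.

Taking $T$ large shows that $F\neq\emptyset$. Any map from a sphere into $F$ extends to a map from a ball into $R^n$, whose image lies in some $\{\Psi\leqslant T\}$. Retracting gives an extension into $F$. So all homotopy groups of $F$ vanish. Being semialgebraic, $F$ is triangulable, and hence contractible. □

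LEMMA 4.2. *If $g_1,g_2$ are quadratic and $\Psi\geqslant 0$ on $R^n$, then there is a singular pair.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $n\geqslant 1$, and suppose there is no singular pair.

By Lemma 2.3, some $g_\lambda$ is nonnegative. Its minimizers form a nonempty affine subspace $N$. For $x\in N$ the pair $(x,\lambda)$ is not singular, while $g_\lambda(x)\geqslant 0$. It follows that $\lambda_1,\lambda_2>0$, and that one of $g_1(x),g_2(x)$ is negative and the other positive. Since $N$ is connected, we may assume that

$$g_1<0\quad\text{on }N. \tag{7}$$

By Lemma 2.1(a), a minimizing sequence $x_k$ for $\Psi$ tends to infinity. Let $z$ be a cluster point of $x_k/\|x_k\|$. Then $z^TA_jz\leqslant 0$ for $j=1,2$. As $A_\lambda$ is positive semidefinite, both numbers vanish and $A_\lambda z=0$. Since $g_\lambda$ is bounded below, it is constant in the direction $z$.

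Put $\ell(x)=\nabla g_1(x)^Tz$, an affine function with gradient $A_1z$. Then

$$g_1(x+sz)=g_1(x)+s\ell(x),\qquad g_2(x+sz)=g_2(x)-s\frac{\lambda_1}{\lambda_2}\ell(x). \tag{8}$$

The subspace $N$ is invariant under translation by $z$. So (7) and (8) give $\ell=0$ on $N$.

If $\ell\equiv 0$, both functions are constant in the direction $z$. Induction gives a singular pair for their restrictions to $z^\perp$. It is also a singular pair for $g$, a contradiction.

Otherwise $E=\{\ell=0\}$ is a hyperplane containing $N$, with normal $A_1z$. Induction gives a singular pair $(x,\mu)$ for the restrictions to $E$. Thus $\nabla g_\mu(x)=\theta A_1z$ for some $\theta\in R$.

If $\mu=\lambda$, then $x$ minimizes the convex function $g_\lambda$ over $E$, so $x\in N$. But $\mu_1>0$ requires $g_1(x)\geqslant 0$, contrary to (7).

Hence $\mu\neq\lambda$, and $A_\mu z=\kappa A_1z$ with $\kappa=\mu_1-\mu_2\lambda_1/\lambda_2\neq 0$. The point $x'=x-(\theta/\kappa)z$ is stationary for $g_\mu$. By (8) and $\ell(x)=0$, we have $g(x')=g(x)$. So $(x',\mu)$ is a singular pair, again a contradiction. □

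LEMMA 4.3. *A nonnegative polynomial $q(u,v)$ of degree at most four has a stationary point.*

*Proof.* If the part of degree four is positive away from the origin, then $q$ has a minimizer. Otherwise rotate so that there is no $v^4$ term. For each fixed $u$, nonnegativity then excludes a $v^3$ term. Thus

$$q=q_2(u)v^2+q_1(u)v+q_0(u),\qquad q_2\geqslant 0,\quad\deg q_2\leqslant 2.$$

If $q_2\equiv 0$, then $q=q_0(u)$, which has a minimizer.

If $q_2>0$ everywhere, then $r=q_0-q_1^2/(4q_2)=\min_v q$ is a nonnegative rational function without real poles. Its limits at $+\infty$ and $-\infty$ agree, possibly being $+\infty$. So $r$ has a stationary point $u$, and $(u,-q_1(u)/(2q_2(u)))$ is stationary for $q$.

In the remaining case we may take $q_2=u^2$. Nonnegativity gives $q_1(0)=0$, so

$$q=(uv+e(u))^2+r(u)$$

for polynomials $e$ and $r$, with $r\geqslant 0$. Let $\bar u$ minimize $r$. If $\bar uv+e(\bar u)=0$ has a solution $v$, we obtain a minimizer of $q$. Otherwise $\bar u=0$ and $e(0)\neq 0$. Then $\partial_vq(0,v)=0$ for all $v$, and $\partial_uq(0,v)=2e(0)(v+e'(0))+r'(0)$ vanishes for some $v$. □

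For the examples, let $a,b,p$ be as in (3), and put $c=u^2v-u-1$. Up to signs and a constant, $c$ is the polynomial of Broughton (1988). System (d) below is modelled on the well-known polynomial $c^2+(u^2-1)^2$, which has two minima and no other stationary point; see Durfee et al. (1993) for this phenomenon.

LEMMA 4.4. *The following systems are regular, and their feasible sets are as stated.*

| | $(n,m,D)$ | System | $F$ |
|---|---|---|---|
| (a) | $(3,3,2)$ | $a\leqslant 0,\ b\leqslant 0,\ p+1\leqslant 0$ | empty |
| (b) | $(2,2,3)$ | $c\leqslant 0,\ u^2+1-c\leqslant 0$ | empty |
| (c) | $(3,1,4)$ | $1+u^2+a^2+b^2\leqslant 0$ | empty |
| (d) | $(2,1,6)$ | $1+u^2+c^2\leqslant 0$ | empty |
| (e) | $(2,1,3)$ | $-c\leqslant 0$ | disconnected |
| (f) | $(3,2,2)$ | $uv+w+3\leqslant 0,\ u-uv-w^2-1\leqslant 0$ | disconnected |

*Proof.* In (a) and (b) the constraints sum to $u^2+1$, so $F$ is empty. Emptiness in (c) and (d) is evident. Regularity of (a) follows from Lemma 3.1(a).

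For $u\neq 0$, the vectors $\nabla u$ and $\nabla c$ are independent. For $u=0$, we have $c=-1$ and $\nabla c=(-1,0)$. These two facts give the regularity of (b), (d) and (e). The feasible set of (e) misses the line $u=0$ and has points on both sides of it.

In (c), half the gradient is $u\nabla u+a\nabla a+b\nabla b$. For $u\neq 0$ this is nonzero, because the three gradients are independent. For $u=0$ it equals $(w-1)(-v,0,1)-(w,0,0)$, which is also nonzero.

In (f), $g_1+g_2=u-(w-2)(w+1)$. For $u\neq 0$, the vectors $\nabla g_1=(v,u,1)$ and $\nabla(g_1+g_2)=(1,0,1-2w)$ are independent. For $u=0$, we have $g_2<0$ and $\nabla g_1\neq 0$. So the system is regular.

On its feasible set, $u=0$ forces $w\leqslant -3$, and $w=0$ forces $u\leqslant -2$. Thus $F$ misses the boundary of the wedge $\{u\geqslant 0,\ w\geqslant 0\}$. It contains $(1,-6,3)$ inside the wedge and $(0,0,-3)$ outside it. □

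THEOREM 4.1. *Let $n,m,D\geqslant 1$. Every regular system of $m$ polynomial inequalities of degree at most $D$ in $n$ variables is feasible if and only if one of the following holds:*

*(i) $n=1$ or $D=1$;*

*(ii) $D=2$ and $\min\{n,m\}\leqslant 2$;*

*(iii) $m=1$ and $D\leqslant 3$;*

*(iv) $m=1$, $n=2$ and $D\leqslant 5$.*

*Proof.* If $D=1$ and $F=\emptyset$, the positive polyhedral function $\Psi$ attains its infimum, contrary to Lemma 2.1(a). The other cases of (i), and those of (ii) with $n=2$ or $m=2$, follow from Lemmas 4.1 and 4.2.

If $m=1$ and $F=\emptyset$, then $g_1$ is positive and so has even degree. When the degree is at most two, $g_1$ has a minimizer. When the degree is four and $n=2$, it has a stationary point by Lemma 4.3. Either conclusion contradicts regularity. This completes (ii)–(iv).

Every other triple is componentwise at least one of the triples in Lemma 4.4(a)–(d). Adding unused variables and constraints $-1\leqslant 0$ preserves regularity and infeasibility. □

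THEOREM 4.2. *If $n=1$, or $D=1$, or $D=2$ with $m=1$ or $n=2$, then every regular system of size $(n,m,D)$ has a contractible feasible set. For every other triple, some regular system has a disconnected feasible set.*

*Proof.* For $D=1$ the set $F$ is convex, and it is nonempty by Theorem 4.1. For $D=2$ and $m=1$, use Lemmas 2.2 and 2.1(b). The remaining positive cases are Lemma 4.1.

Every other triple is componentwise at least $(2,1,3)$ or $(3,2,2)$. Extend Lemma 4.4(e) or (f) as before. □

## 5. Aggregated Constraints

Regularity is not preserved when redundant constraints are added. In Lemma 4.4(a), the average of the three constraints is $(u^2+1)/3$, which is critical. We now show that an infeasible quadratic system always has a critical aggregation.

The set $Z$ in the next proof and its two projections are due to Agrachev (1990). The additional point is that, in affine space and with compact supports, noncritical aggregations contribute nothing, whatever their inertia.

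THEOREM 5.1. *Let $g_1,\dots,g_m$ be quadratic and let $k\geqslant -1$. If $\tilde H_k(S)\neq 0$, then some aggregation is critical and has index $\nu$ with*

$$k+1\leqslant\nu\leqslant k+m.$$

*In particular, if $g(x)<0$ has no solution, then there are $x\in R^n$ and $\lambda\in\Delta$ such that*

$$\nabla g_\lambda(x)=0,\qquad g_\lambda(x)\geqslant 0, \tag{9}$$

*and $A_\lambda$ has at most $m-1$ negative eigenvalues.*

*Proof.* Define the closed sets

$$Y=\{x:\Psi(x)\geqslant 0\}=R^n\setminus S,\qquad Z=\{(x,\lambda)\in R^n\times\Delta:g_\lambda(x)\geqslant 0\}.$$

The projection $Z\to Y$ is proper because $\Delta$ is compact. Its fibres are nonempty, compact and convex, because $g_\lambda(x)$ is linear in $\lambda$. By Lemma 2.4(a) and (b),

$$H_c^{n-1-k}(Z)\cong H_c^{n-1-k}(Y)\cong\tilde H_k(S)\neq 0.$$

Apply Lemma 2.4(c) to the projection $Z\to\Delta$. We obtain $E_2^{ij}\neq 0$ for some $i,j$ with $i+j=n-1-k$ and $0\leqslant i\leqslant m-1$. The sheaf $\mathcal H^j$ is then nonzero, so it has a nonzero stalk at some $\lambda\in\Delta$.

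By Lemma 2.4(a), this stalk is

$$H_c^j(\{g_\lambda\geqslant 0\})\cong\tilde H_{n-1-j}(\{g_\lambda<0\}).$$

Lemma 2.2 shows that $g_\lambda$ is critical, with index $\nu=n-j=k+1+i$. The last assertion is the case $k=-1$. □

Conditions (2) and (9) differ in one respect: (2) requires each participating constraint to be nonnegative, while (9) requires this only of their weighted sum. By Theorem 4.1, (9) can always be strengthened to (2) exactly when $\min\{n,m\}\leqslant 2$.

THEOREM 5.2. *For a quadratic system the following are equivalent:*

*(i) each single constraint $g_\lambda\leqslant 0$, $\lambda\in\Delta$, is regular; that is, no aggregation is critical;*

*(ii) every system consisting of finitely many aggregations is regular;*

*(iii) every such system has an acyclic set of strict solutions.*

*When they hold, $F$ is acyclic, and in particular nonempty and connected.*

*Proof.* An aggregation of aggregations is an aggregation. A singular pair of a system as in (ii) therefore gives a critical aggregation. So (i) implies (ii), and the converse is immediate.

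Theorem 5.1 shows that (i) implies (iii). Lemma 2.2, applied to single aggregations, gives the converse. The assertion about $F$ follows from Lemma 2.1(b). □

Zhang and Zhang (2001) suggest treating an equation as two inequalities. Such a pair violates MFCQ at every solution of the equation, so we treat equations separately.

THEOREM 5.3. *Let $g_1,\dots,g_m,h_1,\dots,h_l$ be quadratic, with $m,l\geqslant 0$. Suppose that $\lambda^Tg+\mu^Th$ is not critical for any $(\lambda,\mu)\neq 0$ with $\lambda\geqslant 0$. Then $\{x:g(x)<0,\ h(x)=0\}$ is acyclic.*

*Proof.* We use induction on $l$, for all $m$ at once. The case $l=0$ is Theorem 5.1, or is trivial if $m=0$.

Let $l\geqslant 1$. Taking $\lambda=0$ and both signs of $\mu$ shows that the gradients of the $h_i$ are linearly independent everywhere. Thus

$$W=\{g<0,\ h_1=\dots=h_{l-1}=0\}$$

is a smooth manifold. Its subset $W_0=W\cap\{h_l=0\}$ is a closed hypersurface with trivial normal bundle, possibly empty.

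The systems defining $W$ and $W_\pm=W\cap\{\pm h_l<0\}$ satisfy the hypothesis with $l-1$ equations. So these three sets are acyclic. The Thom isomorphism and the exact sequence of the pair $(W,W\setminus W_0)$ give

$$H_k(W_0)\cong H_{k+1}(W,W\setminus W_0)\cong\tilde H_k(W_+\sqcup W_-).$$

The last group is $\mathbb Z$ for $k=0$ and is zero otherwise. Hence $W_0$ is acyclic. □

COROLLARY 5.1. *If $h:R^n\to R^l$ is quadratic and $h'(x)$ has rank $l$ for every $x$, then $h$ is onto and all its fibres are acyclic.*

*Proof.* For each $y\in R^l$, apply Theorem 5.3 to $h-y$ with $m=0$. □

For $l=n$ this is the known fact that an everywhere nonsingular quadratic map is a bijection. In that case injectivity follows from the midpoint argument for the quadratic Jacobian problem (see Wang, 1980), and surjectivity from Białynicki-Birula and Rosenlicht (1962). We have not found the case $l<n$ in the literature. The degree restriction is needed, since the cubic $c$ has no stationary point but has a disconnected zero set.

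COROLLARY 5.2. *Let $f$ and $g$ be quadratic. Suppose that no aggregation of $g$ is critical and that $f^*=\inf_F f>-\infty$. Then there is $U\geqslant 0$ such that $f+U^Tg$ has index at most $m$ and has a stationary point with value at least $f^*$.*

*Proof.* By Theorem 5.2, $F\neq\emptyset$, so $f^*$ is finite. The system $f-f^*<0$, $g<0$ has no solution. Theorem 5.1 gives a critical aggregation of these $m+1$ functions with index at most $m$. Its coefficient on $f-f^*$ is positive by hypothesis, and we divide by this coefficient. □

## 6. Some Discussions and Examples

The boundedness assumption in the convergence theorem of Zhang and Zhang (2001) carries information that MFCQ does not supply. For the three quadratics in Lemma 4.4(a), the linear program predicts a reduction of the violation at every point, although no feasible point exists. By that theorem, no run on these constraints can be bounded, whatever the objective and the starting point.

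The following examples show the limits of Section 5.

EXAMPLE 1. Minimize $p$ subject to $a\leqslant 0$ and $b\leqslant 0$.

The $v$- and $w$-derivatives of $\lambda_1a+\lambda_2b$ are $-\lambda_1u$ and $\lambda_1+\lambda_2u$. They vanish together only if $\lambda_1=0$, and the stationary value of $b$ is $-1$. So no aggregation is critical. By Lemma 3.1, the problem has infimum zero and has no K–T point. Thus the point in Corollary 5.2 cannot in general be taken to be a K–T point. Here the corollary is realized by $p+a+b=u^2$.

EXAMPLE 2. Let $g_1=u+vw$ and $g_2=v$.

The gradients are independent everywhere, so Theorem 5.2 applies. At $x_s=(1+s,1,-s)$, with $s>0$, both constraints equal $1$ and $\nabla g_1+s\nabla g_2=(1,0,1)$. Hence

$$0<\Psi(x_s)-\Psi(x_s,\sigma)\leqslant\frac{2\sigma}{1+s}\to 0\qquad(s\to\infty).$$

The condition of Theorem 5.2 therefore does not imply a uniform version of MFCQ or a Palais–Smale condition.

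EXAMPLE 3. Let $g_1=u^2-3v^2+2u+2v$ and $g_2=-3u^2+v^2+2u+2v$.

The aggregations are $(\tau-1)u^2-(\tau+1)v^2+2u+2v$ with $|\tau|\leqslant 2$. They have no stationary point for $\tau=\pm 1$, and have stationary value $2/(1-\tau^2)$ otherwise. So every critical aggregation has index $2$.

The set $S$ misses the boundary of the quadrant $\{u\geqslant\frac13,\ v\geqslant\frac13\}$ and contains both $(3,3)$ and $(-1,-1)$. It is therefore disconnected. Thus the bound $\nu\leqslant k+m$ in Theorem 5.1 cannot be lowered for $k=0$, $m=2$.

Two questions remain open. We do not know whether the acyclic sets in Section 5 are always contractible. Nor do we know whether the bound $m-1$ accompanying (9) can be replaced by $m-2$ for every $m\geqslant 2$, as Lemma 2.3 permits when $m=2$.
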